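# Distributed linear programming and bargaining under time-varying delays: a diagonal dominance criterion for smooth local dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract—** Agents that solve a linear program over a network act on delayed information, and a bound on the delay is often unknown. We determine the nondegenerate linear programs for which a single design can be locally stable under all bounded time-varying delays. The designs may use any number of auxiliary states. They must be local, meaning that their equilibria remain correct on every cover of the constraint graph, and $C^2$ near an equilibrium that is exponentially stable without delays. Our main result is that such a design exists if and only if each block of the optimal basis is weakly diagonally dominant after its columns are permuted and scaled. Otherwise every design in the class is destabilized by periodic delays that vary as slowly as one wishes, although constant delays can always be tolerated. The obstruction arises in an exchange network with seven agents and coalitions of three. In dyadic networks whose matching relaxation has a unique, integral optimum, Nash bargaining allocations can be reached under all bounded continuous delays.

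## I. Introduction

In distributed linear programming, each agent controls one variable and sees only the constraints in which that variable appears. Richert and Cortés [1] gave continuous-time dynamics of this kind and used them to study bargaining in exchange networks. Among the directions they left open are the effect of time delays and the extension to coalitions of more than two agents.

The usual protection against delays is to choose gains that are small relative to a known delay bound. We ask when one design can work for every bound. For given dynamics this is a question of stability analysis. Here it is posed for a whole class of dynamics, since a designer whose algorithm fails may add multipliers, filters, momentum or preconditioning. We show that, for smooth local dynamics and nondegenerate programs, none of these enlarges the set of programs that the Jacobi method already handles.

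*Literature review.* Robustness of the dynamics of [1] to disturbances and link failures is studied in [2]. Chazan and Miranker [3] proved that a given affine iteration with matrix $R$ converges under all asynchronous schedules exactly when $\rho(|R|)<1$. Bounded delays are also tolerated by damped iterations that are nonexpansive in the maximum norm [4]. These results do not address the existence of other algorithms for the same problem. In consensus optimization, the delay-free step sizes of [5] lead to approximate solutions, while the scattering transformation gives exact solutions under constant delays [6]. Orthogonal signal-flow structures for linear programs appear in [7]. It is known that a time-varying delay can destabilize a system that is stable for each of its frozen values [8].

Our proof borrows the large-delay limit from the classical theory of delay-independent stability [9], and graph covers from [10]. Covers were related to diagonal dominance for quadratic minimization in [11]. Closest in spirit is the Camion–Hoffman theorem [12]: a matrix stays invertible under all changes of the phases of its entries exactly when it is strictly diagonally dominant after permutation and scaling. A singular cover, however, need not cause instability (cf. Proposition III.5), so a finer obstruction is required. The winding numbers in our last step adapt the order map for amoebas [13].

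*Statement of contributions.* Our main contribution is Theorem III.3. For a nondegenerate program, it gives a necessary and sufficient condition on the optimal basis for the existence of smooth local dynamics that are locally exponentially stable under all bounded delays. To our knowledge, it is the first converse of Chazan–Miranker type for linear programming that ranges over all such dynamics.

Second, we locate the boundary between harmless and harmful delays for this class. Constant delays of any size can be tolerated for every nondegenerate program. Any positive allowance on their rate of variation already makes the condition necessary. The key is a rigidity property of linear systems that withstand slowly varying delays (Propositions IV.2 and IV.4).

Third, we apply the criterion to exchange networks. We complement it with a convergence result for the dyadic case, which combines ideas from [4] and [14].

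## II. Preliminaries

We write $\mathbf i$ for the imaginary unit, $\rho(X)$ for the spectral radius of $X$, and $|X|$ for its entrywise absolute value. The mean over $t$ of a periodic function is $\langle\cdot\rangle$. If $\operatorname{tr}X^j=O(j)$, then $\rho(X)\le1$, because $\sum_j\zeta^j\operatorname{tr}X^j$ has radius of convergence $1/\rho(X)$.

Given square matrices $(K_e)$ and a word $w=e_1\cdots e_k$, let $K_w=K_{e_1}\cdots K_{e_k}$, with $K_\emptyset=I$. The family is *irreducible* if it has no nontrivial common invariant complex subspace. By Burnside's theorem, the $K_w$ then span all matrices.

### A. Dominant matrices

The graph of a matrix is the bipartite graph on its rows and columns with an edge for each nonzero entry. After permuting rows and columns, an invertible matrix $B$ is block triangular with *fully indecomposable* diagonal blocks [15]. This means that the graph of each block is connected and each of its edges lies in a perfect matching. We call these the *blocks* of $B$.

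If the diagonal of $B$ has no zeros, its *Jacobi matrix* is $J=I-\operatorname{diag}(B)^{-1}B$.

**Definition II.1 (Dominance).** An invertible matrix is *dominant* if its columns can be permuted so that the diagonal has no zeros and $\rho(|J|)\le1$. •

A matrix is dominant if and only if its blocks are. By the Perron–Frobenius theorem, a block is dominant if and only if its columns can be permuted and scaled so that $|B_{\ell,\ell}|\ge\sum_{i\ne\ell}|B_{\ell,i}|$ in every row.

### B. Linear programs and their covers

Consider the program
$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge0,\tag{1}$$
where $A=(a_{\ell,i})\in\mathbb R^{m\times n}$ has no zero row or column. Its optimality conditions are $Ax=b$ and $\min\{x,c+A^Ty\}=0$.

The program is *nondegenerate* if some $m$ columns form an invertible matrix $B$ such that $B^{-1}b>0$ and $y_*=-B^{-T}c_B$ satisfies $(c+A^Ty_*)_i>0$ for every other column $i$. The primal and dual solutions are then unique. We call $B$ the *optimal basis* and its variables *basic*.

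Let $\mathcal G=(\mathcal V,\mathcal E)$ be the graph of $A$. A *cover* with $p$ sheets assigns to each edge a permutation $\pi_{\ell,i}$ of $\mathbb Z_p$. Its vertices are $\mathcal V\times\mathbb Z_p$, and $(\ell,s)$ is adjacent to $(i,\pi_{\ell,i}(s))$. In the *lifted program* this edge has coefficient $a_{\ell,i}$ and variable $(i,s)$ has cost $c_i$. Vectors are lifted by copying them to every sheet. The cover is *cyclic* if $\pi_{\ell,i}(s)=s+\sigma_{\ell,i}$ for some $\sigma\in\mathbb Z^{\mathcal E}$.

### C. Operators and instability

Let $\mathcal T$ be a Hilbert–Schmidt operator with eigenvalues $\lambda_j$. Then $\sum_j|\lambda_j|^2\le\|\mathcal T\|_{HS}^2$, and $\operatorname{tr}\mathcal T^k=\sum_j\lambda_j^k$ for $k\ge2$. The regularized determinant $\det_2(I-\mathcal T)$ is analytic in $\mathcal T$ for this norm and vanishes exactly when $1$ is an eigenvalue [16].

If a continuous map on a Banach space has the form $\phi\mapsto\mathcal M\phi+O(\|\phi\|^2)$, with $\mathcal M$ bounded linear and $\rho(\mathcal M)>1$, then the origin is unstable [17, Theorem 5.1.5].

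## III. Distributed linear programming under delays

In this section we define the class of dynamics, state the characterization, and prove its constructive part. Throughout, (1) is nondegenerate.

### A. Multi-agent setting

Each vertex $v$ of $\mathcal G$ holds a state $z_v$ of any finite dimension, and $x_i$ is a component of $z_i$. Constraint vertices may hold nothing. There is a finite set $\mathcal L$ of *links*. A link $e$ is a walk in $\mathcal G$, of any length, along which its first vertex reads its last vertex $v_e$. The dynamics are
$$\dot z_v(t)=f_v\Big(z_v(t),\ \big(z_{v_e}(t-\tau_e(t)),\,b_{v_e}\big)_{e\text{ starting at }v}\Big),\tag{2}$$
where $b_{v_e}=0$ if $v_e$ is a variable. Each link has its own continuous delay $\tau_e\ge0$. The functions $f_v$ may depend on $A$ and $c$.

A walk lifts uniquely from each copy of its first vertex. Hence (2) can be run on any cover and with any right-hand side $\tilde b$, with every copy of $v$ using $f_v$.

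**Definition III.1 (Local solver).** The dynamics (2), together with an equilibrium $z_*$, are a *local solver* of (1) if the following holds on every cover. Whenever $(\tilde z,\tilde b)$ is an equilibrium sufficiently close to the lift of $(z_*,b)$, and the lifted program with right-hand side $\tilde b$ is nondegenerate, the $x$-part of $\tilde z$ solves that program.

The solver is *regular* if the $f_v$ are $C^2$ near $(z_*,b)$ and the Jacobian of the undelayed dynamics at $z_*$ is Hurwitz. •

No stability is required on the covers.

**Remark III.2 (Scope of the definition).** Two common properties each imply locality.

(a) *Anonymous rules.* Suppose $f_v$ is determined by the data seen along walks from $v$, without identifiers, and the equilibria of the rule solve every program. A vertex and its copies see the same data, so the rule is local. Gains may be tuned with full knowledge of (1), provided the correctness of the equilibria does not depend on them. The dynamics of [1], with $y_\ell$ held at constraint $\ell$, are such a rule. They are regular on the face where the nonbasic variables vanish.

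(b) *Rules that detect violations nearby.* Here identifiers are allowed. Let $r\ge1$, let the links have length at most $r$, and let $\mathcal G$ have girth greater than $4r$. Near $(z_*,b)$, suppose that a constraint holds whenever all vertices within distance $r$ of it are at rest. Suppose likewise that a nonbasic variable vanishes whenever all vertices within distance $r$ of it are at rest. Balls of radius $2r$ in a cover project injectively to $\mathcal G$, so both implications hold on the cover. Nearby equilibria are then feasible and complementary to the lift of $y_*$. •

### B. Characterization of delay-tolerant programs

The following is the main result of the paper.

**Theorem III.3 (Dominance is necessary and sufficient).** *For a nondegenerate program* (1)*, the following are equivalent.*

(i) *The optimal basis is dominant.*

(ii) *Some regular local solver is locally exponentially stable under all bounded continuous delays, with constants that depend on the delays only through their bound.*

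(iii) *For some $\eta>0$, some regular local solver is Lyapunov stable under all smooth delays that have a common period and satisfy $|\dot\tau_e|<\eta$.*

Thus, if the basis is not dominant, every regular local solver is unstable under some periodic delays with arbitrarily small derivatives. Such delays neither lose nor reorder messages. Taking $m=n$ gives the corresponding statement for systems of linear equations.

Clearly (ii) implies (iii). We show next that (i) implies (ii), and Section IV shows that (iii) implies (i).

### C. Dynamics that tolerate delays

Let $\ell\mapsto i(\ell)$ be the column permutation that makes $B$ dominant. Agent $i(\ell)$ holds $x_{i(\ell)}$ and $y_\ell$. With $r_i=\min\{x_i,(c+A^Ty)_i\}$, consider
$$\dot x_{i(\ell)}=-\frac{(Ax-b)_\ell}{a_{\ell,i(\ell)}},\qquad \dot y_\ell=-\frac{r_{i(\ell)}}{a_{\ell,i(\ell)}},\qquad \dot x_i=-r_i\quad(i\text{ nonbasic}).\tag{3}$$
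Variables held by other agents are read, with delay, through the shared constraint.

**Proposition III.4 (Jacobi dynamics).** *If $B$ is dominant, then* (3) *satisfies Theorem III.3(ii).*

*Proof.* On every cover, the equilibria are exactly the solutions of the optimality conditions. Near the solution (3) is affine, and the error obeys
$$\dot\xi_i(t)=-\xi_i(t)+\sum_jR_{i,j}\,\xi_j(t-\tau_{i,j}(t)).$$
Here $R$ is block triangular, with diagonal blocks $0$, $J$, and a matrix diagonally similar to $J^T$. Hence $\rho(|R|)\le1$ and $I-R$ is invertible.

A cascade of uniformly exponentially stable linear systems is exponentially stable. We may therefore assume that the digraph of $R$ is strongly connected. After scaling by the Perron vector, every row of $|R|$ sums to some $\varrho\le1$.

Let the delays be at most $\bar\tau$ and let the initial history be bounded by $1$. For $s=\pm1$, the gaps $g_{i,s}=1-s\xi_i$ satisfy
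$$\dot g_{i,s}=-g_{i,s}+1-\varrho+\sum_{j:\,R_{i,j}\ne0}|R_{i,j}|\,g_{j,\,s\operatorname{sgn}R_{i,j}}(t-\tau_{i,j}(t)),$$
so they stay nonnegative. If $\varrho<1$, they are at least $(1-\varrho)(1-e^{-t})$.

If $\varrho=1$, the dependency graph of the gaps is strongly connected. Otherwise there would be signs $\epsilon_i$ with $\operatorname{sgn}R_{i,j}=\epsilon_i\epsilon_j$ on all nonzero entries, giving $R\epsilon=\epsilon$. One of $g_{1,\pm1}$ is at least $1$ initially, and hence at least $e^{-t}$ afterwards. A bound $Ce^{-t}$ on a gap for $t\ge T$ gives the bound $|R_{i,j}|Ce^{-t}$, for $t\ge T+\bar\tau+1$, on each gap that reads it.

In both cases the norm of the history contracts by a fixed factor in a fixed time, both depending only on $R$ and $\bar\tau$. ∎

The next result shows that $\eta>0$ is essential in Theorem III.3. It uses wave variables, in the spirit of [6], [7]. For each edge, vertex $i$ holds $\psi^+_{\ell,i}$ and vertex $\ell$ holds $\psi^-_{\ell,i}$. With hats denoting delayed values, let
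$$X_i=\frac{\max\{0,\sum_\ell\hat\psi^-_{\ell,i}-c_i\}}{\deg i},\qquad Y_\ell=\frac{\sum_ia_{\ell,i}\hat\psi^+_{\ell,i}-b_\ell}{\sum_ia_{\ell,i}^2},$$
$$\dot x_i=X_i-x_i,\qquad\dot\psi^+_{\ell,i}=2X_i-\hat\psi^-_{\ell,i}-\psi^+_{\ell,i},\qquad\dot\psi^-_{\ell,i}=\hat\psi^+_{\ell,i}-2a_{\ell,i}Y_\ell-\psi^-_{\ell,i}.\tag{4}$$

**Proposition III.5 (Constant delays).** *For every nondegenerate program,* (4) *is a regular local solver that is locally exponentially stable under all constant delays.*

*Proof.* At an equilibrium, $x=X$ and $\psi^\pm_{\ell,i}=x_i\pm a_{\ell,i}Y_\ell$. The definitions of $X$ and $Y$ then reduce to the optimality conditions for $(x,Y)$, on every cover.

Near the solution (4) is affine. The error in $\psi$ obeys $\dot\xi=-\xi+S\hat\xi$ with $S$ orthogonal, and $x$ is a stable filter of $\psi$. A characteristic root $\lambda$ with $\operatorname{Re}\lambda\ge0$ therefore satisfies $|\lambda+1|\le1$, so $\lambda=0$. This would give a segment of equilibria, contradicting uniqueness. ∎

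**Remark III.6 (Limits of the theorem).** The theorem gives no bound on the size of the destabilizing delays, so it does not restrict designs for a known delay bound. Nor does it cover vanishing gains, dynamics that are nonsmooth at the solution, synchronizers with counters [18], or schemes that use identifiers to collect all the data. •

## IV. Necessity of dominance

Assume Theorem III.3(iii), with $\eta\le1/2$ without loss of generality. We first turn stability into a bound on averaged products of the static gains of the links. We then show that this bound forces marginal modes to be real. Finally, locality transfers this rigidity to the determinant of $B$.

### A. From slow delays to mean gains

The linearization of (2) at $z_*$ is
$$\dot\xi(t)=D\xi(t)+\sum_{e\in\mathcal L}N_e\,\xi(t-\tau_e(t)),\tag{5}$$
where $D+N$ is Hurwitz for $N=\sum_eN_e$. Applying Section II-C to the period map gives:

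**(S)** Under the delays in (iii), system (5) has no solution $e^{\lambda t}u(t)$ with $\operatorname{Re}\lambda>0$ and $u\ne0$ of the same period as the delays.

**Lemma IV.1 (Each vertex is stable on its own).** *The matrix $D$ is Hurwitz.*

*Proof.* Let $q(\lambda,\zeta)=\det(\lambda I-D-\zeta N)$, so that $q(\mathbf i\omega,1)\ne0$ for real $\omega$. Suppose $q(\mathbf i\omega,e^{-\alpha_0})=0$ with $\operatorname{Re}\alpha_0>0$. Let $\tau\to\infty$ with $e^{\mathbf i\omega\tau}=1$. By Hurwitz's theorem, $\alpha\mapsto q(\mathbf i\omega+\alpha/\tau,e^{-\alpha})$ eventually has a zero with positive real part. This contradicts (S) for the common constant delay $\tau$.

Thus $q(\mathbf i\omega,\zeta)\ne0$ for $0<|\zeta|<1$. If $q(\mathbf i\omega_0,0)=0$, then $q(\mathbf i\omega,\cdot)$ has a small nonzero root for $\omega\neq\omega_0$ close to $\omega_0$, which is impossible. Hence no eigenvalue of $D+\zeta N$ meets the imaginary axis as $\zeta$ goes from $1$ to $0$. ∎

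A *schedule* of length $k$ consists of smooth real functions $\delta_e^h$, for $e\in\mathcal L$ and $1\le h\le k$, with a common period and $|\dot\delta_e^h|<\eta$. They may have either sign. Put
$$\varphi_e^h(t)=t-\delta_e^h(t),\qquad\varphi_w=\varphi^k_{e_k}\circ\cdots\circ\varphi^1_{e_1}\quad\text{for }w=e_1\cdots e_k.$$
The *mean gain* of a matrix family $(K_e)$ under this schedule, at frequency $\omega\in\mathbb R$, is
$$H(\omega)=\sum_{w\in\mathcal L^k}K_w\,\big\langle e^{\mathbf i\omega(\varphi_w(t)-t)}\big\rangle.\tag{6}$$
The family is *tame* if $|\operatorname{tr}H(\omega)|$ is bounded uniformly over all schedules, of all lengths, and all $\omega$.

For large $L$, fix a smooth $L$-periodic cutoff $\chi_L$ with values in $[0,1]$. It vanishes near $L\mathbb Z$, equals $1$ at distance at least $\sqrt L$ from $L\mathbb Z$, and satisfies $|\dot\chi_L|\le2/\sqrt L$.

**Proposition IV.2 (Static gains are tame).** *The family $K_e=-D^{-1}N_e$ is tame.*

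*Proof.* For a schedule $(\delta_e)$ of length one, define
$$(\mathcal Tu)(t)=\int_{-\infty}^te^{D(t-r)}\sum_eN_e\,u(\varphi_e(r))\,dr.$$
Its kernel on the real line is
$$\kappa(t,t')=\sum_{e:\ \varphi_e^{-1}(t')\le t}e^{D(t-\varphi_e^{-1}(t'))}N_e\,(\varphi_e^{-1})'(t').\tag{7}$$
By Lemma IV.1, $\|\kappa(t,t')\|\le Ce^{-\gamma|t-t'|}$. Here $\gamma>0$ depends only on $D$, and $C$ depends on the schedule only through $\max|\delta_e|$.

*Step 1: schedules of length one.* Let $P\ge1$ be a period, and let $\mathcal T$ act on $P$-periodic $L^2$ functions. Composition with $\varphi_e$ has norm at most $\sqrt2$. Moreover, $\sum_{j\in\mathbb Z}\|((2\pi\mathbf ij/P)I-D)^{-1}\|^2=O(P)$. Hence $\|\mathcal T\|_{HS}^2\le C_0P$, with $C_0$ depending only on $D$ and the $N_e$.

Take the delays $\tau_e=jP+\delta_e$ for a large integer $j$. A function $e^{\lambda t}u(t)$, with $\lambda$ small and $u$ of period $P$, solves (5) exactly when $u=e^{-\lambda jP}\mathcal T_\lambda u$, where
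$$\mathcal T_\lambda u=\Big(\frac d{dt}+\lambda-D\Big)^{-1}\sum_eN_e\,e^{-\lambda\delta_e}\,(u\circ\varphi_e).$$
This family is analytic near $\lambda=0$ in the Hilbert–Schmidt norm. As $j\to\infty$, the function $\det_2(I-e^{-\alpha}\mathcal T_{\alpha/(jP)})$ therefore converges, locally uniformly in $\alpha$, to $\det_2(I-e^{-\alpha}\mathcal T)$. The limit is not identically zero. By Hurwitz's theorem and (S), it has no zero with $\operatorname{Re}\alpha>0$. So $\rho(\mathcal T)\le1$, and
$$|\operatorname{tr}\mathcal T^k|\le C_0P\qquad(k\ge2).\tag{8}$$

*Step 2: longer schedules.* Take a schedule of length $k\ge2$, with operators $\mathcal T_1,\dots,\mathcal T_k$. Let $\kappa$ now be the kernel of $\mathcal T_1\cdots\mathcal T_k$ on the line, and put $\bar\kappa(r)=\langle\kappa(t,t+r)\rangle$. We claim that
$$|\operatorname{tr}\bar\kappa(r)|\le C_0\qquad\text{for all }r\in\mathbb R.\tag{9}$$

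Let $L$ be a large multiple of the period. Define a schedule of length one and period $P=kL$ by
$$\delta_e=-L+\chi_L\,\delta_e^h\quad\text{on }I_h=[(h-1)L,hL].$$
Its derivatives are smaller than $\eta$ in modulus for large $L$. Let $\mathcal T$ be its operator. By (7), the kernel of $\mathcal T$ at $(t,t'+L)$ is bounded by $Ce^{-\gamma|t-t'|}$, uniformly in $L$. It equals the kernel of $\mathcal T_h$ at $(t,t')$ when $t'\in I_h$ is at distance at least $2\sqrt L$ from $L\mathbb Z$.

The trace of $\mathcal T^k$ is the integral over $[0,P]$ of the trace of its periodized kernel on the diagonal. This integrand is bounded uniformly in $L$. For $t\in I_h$ at distance at least $3\sqrt L$ from $L\mathbb Z$, it differs by a uniform $o(1)$ from the trace of the kernel of $\mathcal T_h\cdots\mathcal T_k\mathcal T_1\cdots\mathcal T_{h-1}$ at $(t,t)$. By periodicity and Fubini's theorem, the latter has mean $\operatorname{tr}\bar\kappa(0)$ for every $h$.

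Hence $P^{-1}\operatorname{tr}\mathcal T^k\to\operatorname{tr}\bar\kappa(0)$, and (8) gives (9) for $r=0$. Adding $r$ to every $\delta^k_e$ replaces $\kappa(t,t')$ by $\kappa(t,t'+r)$, which proves the claim.

*Step 3: powers and rescaling.* Fix any schedule and let $G(\omega)=\int\bar\kappa(r)e^{\mathbf i\omega r}dr$. Concatenate $j\ge2$ copies of the schedule, translating each in time by an independent offset that is uniform over one period. The expected kernel of each copy is $\bar\kappa(t'-t)$. Averaging (9) thus gives $|\operatorname{tr}\bar\kappa^{*j}(r)|\le C_0$ for the $j$-fold convolution.

We also have $\|\bar\kappa^{*j}(r)\|\le C_1^je^{-\gamma|r|/2}$ for some $C_1$. Integrating the smaller of the two bounds yields $\operatorname{tr}G(\omega)^j=O(j)$. Therefore $\rho(G(\omega))\le1$.

Finally, replace each $\delta_e^h(t)$ by $T\delta_e^h(t/T)$, and $\omega$ by $\omega/T$. This preserves the bound on the derivatives. With time measured in units of $T$, the operator $\mathcal T_h$ becomes
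$$u\mapsto\int_0^\infty e^{Dr}\sum_eN_e\,u\big(\varphi^h_e(\cdot-r/T)\big)\,dr.$$
These operators are uniformly bounded in the supremum norm. On bounded Lipschitz $u$ they converge uniformly to $\sum_eK_e\,u\circ\varphi_e^h$ as $T\to\infty$. So the rescaled $G$ tends to $H(\omega)$. It follows that $\rho(H(\omega))\le1$, which bounds the trace. ∎

### B. Rigidity of tame families

A *twisted gain* is obtained from (6) by multiplying the term of $w=e_1\cdots e_k$ by $\zeta^1_{e_1}\cdots\zeta^k_{e_k}$, for arbitrary numbers $\zeta_e^h$ of modulus one. Let $\mathcal S_\omega$ be the closed convex hull of the twisted gains at frequency $\omega$ of all schedules of period $2\pi$.

**Lemma IV.3 (Properties of tame families).** *Let $(K_e)$ be tame.*

(i) *Twisted gains have uniformly bounded traces. Each $\mathcal S_\omega$ is closed under products, and its elements have spectral radius at most one.*

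(ii) *The family $(\zeta_eK_e)$ is tame whenever $|\zeta_e|=1$. So is each diagonal block of a common block triangular form of $(K_e)$.*

(iii) *Let $\sigma_e\in\mathbb Z$, and let $\mathsf E_{s,s'}$ be the matrix units indexed by $\mathbb Z_p$. Then the family $\tilde K_{e,s}=\mathsf E_{s,s+\sigma_e}\otimes K_e$ is tame.*

*Proof.* (i) If a schedule has period $P$, adding $jP$ to $\delta_e^h$ produces the twist $\zeta_e^h=e^{-\mathbf i\omega jP}$. These twists are dense when $\omega P/2\pi$ is irrational. The trace bound follows by continuity in the twists and in $\omega$.

Concatenate two schedules of the same period and average over time translations of the second. This multiplies their twisted gains. So $\mathcal S_\omega$ is a semigroup with bounded traces, and the bound on the spectral radius follows.

(ii) The first claim follows from (i). The argument for (i) applies to any period, so every mean gain has spectral radius at most one. This property passes to diagonal blocks.

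(iii) Take a schedule $(\delta^h_{e,s})$ for the new family, with mean gain $\tilde H(\omega)$. For a large multiple $L$ of its period, define a schedule of period $pL$ for $(K_e)$ by
$$\delta_e^h=-\sigma_eL+\chi_L\,\delta^h_{e,s}\quad\text{on }[sL,(s+1)L].$$
Write $\sigma_w=\sum_h\sigma_{e_h}$, and let $(w,s)$ denote the word $(e_1,s)(e_2,s+\sigma_{e_1})\cdots$. If $t\in[sL,(s+1)L]$ is at distance at least $2\sqrt L$ from $L\mathbb Z$, then $\varphi_w(t)=\sigma_wL+\varphi_{(w,s)}(t)$.

Twist by $\zeta_e^h=(\mu e^{-\mathbf i\omega L})^{\sigma_e}$, where $\mu^p=1$. As $L\to\infty$, the trace of the twisted gain tends to
$$\frac1p\sum_{s}\sum_w\mu^{\sigma_w}\operatorname{tr}K_w\,\big\langle e^{\mathbf i\omega(\varphi_{(w,s)}(t)-t)}\big\rangle.$$
The sum of these $p$ limits over $\mu$ is $\operatorname{tr}\tilde H(\omega)$, which is therefore uniformly bounded. ∎

The next result is where variable delays differ from constant ones. Oscillating delays give a word a mean displacement that is not a sum of contributions from its letters, and this allows words to be tested one at a time.

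**Proposition IV.4 (Marginal families are real).** *Let $(K_e)$ be a tame, irreducible family of complex $d\times d$ matrices. If $K=\sum_eK_e$ has the eigenvalue $1$, then the polynomial $\det(I-\sum_e\zeta_eK_e)$ has real coefficients.*

*Proof.* The twisted gains of the zero schedules are the products $\prod_h\sum_e\zeta_e^hK_e$. Each $K^jK_w$ is a Fourier coefficient of such a product with respect to the twists of its last factors. Hence $\operatorname{tr}(K^jK_w)$ is bounded in $j$. The $K_w$ span all matrices, so the powers of $K$ are bounded. Their Cesàro means converge to a projection $\Pi\ne0$ with $\Pi K=K\Pi=\Pi$, and $\Pi\in\mathcal S_\omega$ for every $\omega$.

Take a schedule of period $2\pi$ and length $k$. The matrix $\Pi H(\omega)$ has spectral radius at most one and rank at most $\operatorname{tr}\Pi$. Since $H(0)=K^k$,
$$\operatorname{Re}\operatorname{tr}(\Pi H(\omega))\le\operatorname{tr}\Pi=\operatorname{tr}(\Pi H(0)).$$
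The derivative at $\omega=0$ must vanish, that is,
$$\sum_{w\in\mathcal L^k}\langle\varphi_w(t)-t\rangle\,\operatorname{Im}\operatorname{tr}(\Pi K_w)=0.\tag{10}$$

Fix $w=e_1\cdots e_k$ with $k\ge2$. For small $\epsilon_h$, set $\varphi^h_{e_h}(t)=t+\epsilon_hg_h(t)$ and let every other $\varphi^h_e$ be the identity. Choose $g_k=\sin$, let $g_1$ be the $(k-1)$st derivative of $\sin$, and let $g_h=1$ otherwise. Then
$$\langle\varphi_w(t)-t\rangle=\bar\epsilon+\epsilon_k\big\langle\sin(t+\epsilon_1g_1(t)+\bar\epsilon)\big\rangle,\qquad\bar\epsilon=\sum_{1<h<k}\epsilon_h.$$
Its mixed derivative $\partial_{\epsilon_1}\cdots\partial_{\epsilon_k}$ at zero is $\langle g_1^2\rangle=1/2$. The coefficient of any other word in (10) is independent of some $\epsilon_h$. Hence $\operatorname{tr}(\Pi K_w)$ is real. Summing over appended letters and using $K\Pi=\Pi$ gives the same for shorter words.

Let $\mathcal A$ be the real span of the $K_w$. Then $\mathcal A\cap\mathbf i\mathcal A$ is a two-sided ideal of $\mathbb C^{d\times d}$. The functional $X\mapsto\operatorname{tr}(\Pi X)$ is real on this complex subspace, so it vanishes there. The ideal is thus proper, and hence zero.

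Consequently, a real basis of $\mathcal A$ is a complex basis of $\mathbb C^{d\times d}$. In this basis, left multiplication by $K_w$ has a real matrix, whose trace is $d\operatorname{tr}K_w$. So every $\operatorname{tr}K_w$ is real. The claim follows from $\det(I-X)=\exp(-\sum_{j\ge1}\operatorname{tr}X^j/j)$ for small $X$. ∎

### C. From rigidity to dominance

Attach an indeterminate $u_{\ell,i}$ to each edge of $\mathcal G$, and let $B(u)$ have entries $a_{\ell,i}u_{\ell,i}$. For a link $e$, let $u^e$ be the product of the $u_{\ell,i}^{\pm1}$ along its walk, with exponent $+1$ on steps from a constraint to a variable. Put $K(u)=\sum_eu^eK_e$.

A *tame pair* is a nondegenerate program together with a $C^2$ local solver for which $D$ and $I-\sum_eK_e$ are invertible and $(K_e)$ is tame. Our program and solver form a tame pair, because $D+N=D(I-\sum_eK_e)$.

**Lemma IV.5 (Consequences of locality).** *For a tame pair:*

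(i) *for each $\sigma\in\mathbb Z^{\mathcal E}$ and all large primes $p$, the lift to the corresponding cyclic cover is a tame pair;*

(ii) *$\det B(u)$ divides $\det(I-K(u))^m$ in the ring of Laurent polynomials.*

*Proof.* The Fourier transform on $\mathbb Z_p$ splits the lifted basis and the lifted Jacobian into blocks $B(\mu^\sigma)$ and $D(I-K(\mu^\sigma))$. Here $\mu^p=1$ and $\mu^\sigma=(\mu^{\sigma_{\ell,i}})$. The product of the two determinants is a Laurent polynomial in $\mu$ that is nonzero at $\mu=1$. It has finitely many zeros, so for large primes $p$ it vanishes at no $p$th root of unity.

The lifted program is then nondegenerate, with the lifted primal and dual solutions, and the lifted Jacobian is invertible. A cover of a cover is a cover, so the lifted solver is local. Lemma IV.3(iii) completes the proof of (i).

On such a cover, the implicit function theorem gives an equilibrium for each $\tilde b$ near the lift of $b$. By locality, its basic variables equal $\tilde B^{-1}\tilde b$. Let $E_e$ be the derivative of the right-hand side of (2) with respect to $b$ through link $e$. Put $E(u)=\sum_eu^eE_e$, and let $\Gamma$ select the basic variables from $z$. Differentiating in $\tilde b$ gives
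$$B(u)^{-1}=-\Gamma(I-K(u))^{-1}D^{-1}E(u)\qquad\text{at }u=\mu^\sigma,$$
and therefore
$$\det(I-K(u))\,I=-B(u)\,\Gamma\operatorname{adj}(I-K(u))\,D^{-1}E(u).\tag{11}$$
For each $\sigma$ this holds for infinitely many $\mu$, and hence identically in $\mu$. Choosing $\sigma$ to separate the finitely many exponents in (11) shows that (11) holds identically in $u$. Taking determinants gives (ii). ∎

We are now ready to complete the proof of the main result.

*Proof of Theorem III.3, (iii) ⇒ (i).* Let $B_1$ be a block of $B$, of size $m_1$ and with edge set $\mathcal E_1$. Its graph has cycle rank $\beta=|\mathcal E_1|-2m_1+1$.

If $\beta=0$, the block is a single entry. If $\beta=1$, its graph is a cycle, which has two perfect matchings. Placing on the diagonal the one with the larger absolute product gives $\rho(|J|)\le1$. Steps 1 and 2 treat $\beta\ge3$, for any tame pair, and Step 3 treats $\beta=2$.

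*Step 1: the determinant has few zeros on the torus.* The polynomial $Q(u)=\det B_1(u)$ is irreducible, a fact due to Frobenius. Indeed, it involves every variable of $\mathcal E_1$ and is homogeneous of degree one in each row and each column. In a factorization, all variables of a row or column must therefore lie in the same factor, and the graph is connected.

Put $(K_e)$ in block triangular form with irreducible diagonal blocks. By Lemma IV.5(ii), $Q$ divides
$$q(u)=\det(I-K'(u))=\sum_\nu q_\nu u^\nu$$
for one of these blocks $(K_e')$. This polynomial is nonzero, because $I-\sum_eK_e$ is invertible.

Suppose $Q(e^{\mathbf i\theta})=0$, where $\theta\in\mathbb R^{\mathcal E_1}$ is extended by zero to $\mathcal E$. Then the family $(u^eK'_e)$, evaluated at $u=e^{\mathbf i\theta}$, satisfies the hypotheses of Proposition IV.4. So every $q_\nu e^{\mathbf i\theta\cdot\nu}$ is real. Any two zeros $\theta,\theta'$ therefore satisfy $(\theta-\theta')\cdot\nu\in\pi\mathbb Z$ for all exponents $\nu$ of $q$.

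Let $\Lambda$ be the lattice of integer arrays on $\mathcal E_1$ with zero row and column sums. It has rank $\beta$. By Birkhoff's theorem, the Newton polytope of $Q$ consists of the doubly stochastic matrices supported on $\mathcal E_1$. One of these is positive on all of $\mathcal E_1$, so the affine hull of the polytope is parallel to the span of $\Lambda$.

Newton polytopes add under multiplication. Hence $\Lambda$ lies in the rational span of the exponents of $q$. For some integer $r\ge1$ and some $\theta_0$, all zeros of $Q(e^{\mathbf i\theta})$ thus lie in
$$Z=\{\theta:\ r(\theta-\theta_0)\cdot\nu\in\pi\mathbb Z\ \text{ for all }\nu\in\Lambda\}.$$

*Step 2: winding numbers select the diagonal.* The complement of $Z$ is the product of a Euclidean space with $\mathbb R^\beta$ minus a lattice. For $\beta\ge3$ it is simply connected, so $Q(e^{\mathbf i\theta})$ has a continuous logarithm $g$ there. Since $Z$ is invariant under $2\pi\mathbb Z^{\mathcal E_1}$, there is $M\in\mathbb Z^{\mathcal E_1}$ with
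$$g(\theta+2\pi\nu)-g(\theta)=2\pi\mathbf i\,M\cdot\nu\qquad(\nu\in\mathbb Z^{\mathcal E_1}).$$

Fix $\nu\ge0$. For almost every $\theta$ the line $\theta+\mathbb R\nu$ misses $Z$. By the argument principle, $M\cdot\nu$ is then the number of zeros of $\mu\mapsto Q(e^{\mathbf i\theta}\mu^\nu)$ in the unit disc.

As $Q$ has degree one in each variable, the entries of $M$ are $0$ or $1$. As $Q$ is homogeneous of degree one in each row and column, the rows and columns of $M$ sum to one. So $M$ is a perfect matching. Place it on the diagonal, and let $J(\theta)$ be the Jacobi matrix of $B_1(e^{\mathbf i\theta})$.

Let $\nu$ be the indicator of the off-diagonal edges. Then $M\cdot\nu=0$, and $Q(e^{\mathbf i\theta}\mu^\nu)$ is a nonzero constant times $\det(I-\mu J(\theta))$. Hence $\rho(J(\theta))\le1$ for almost every $\theta$, and by continuity for all $\theta$. A suitable choice of phases gives $J(\theta)=|J|$, so $B_1$ is dominant.

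*Step 3: cycle rank two.* Let $\sigma$ be the indicator of an edge that lies on a cycle of the graph of $B_1$. By Lemma IV.5(i), the cyclic cover of large prime order $p$ carries a tame pair. The lift of $B_1$ has a connected graph, and each of its edges lies in a lifted perfect matching. It is thus a block of the lifted basis, with cycle rank $p+1\ge3$.

Steps 1 and 2 give a perfect matching $\tilde M$ with $\rho(|\tilde J|)\le1$. Shifting the sheets permutes the variables and preserves the determinant of the lifted block. It therefore preserves the zero counts that define $\tilde M$. So $\tilde M$ is the lift of a perfect matching of $B_1$. For that matching, the Perron vector of $|J|$ lifts to an eigenvector of $|\tilde J|$, and hence $\rho(|J|)\le1$. ∎

## V. Bargaining in exchange networks

Consider agents that may form coalitions $S$ from a given family, with values $w_S>0$. The *allocation program* is
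$$\min\sum_i\alpha_i\quad\text{s.t.}\quad\sum_{i\in S}\alpha_i-s_S=w_S\ \text{ for all }S,\qquad\alpha\ge0,\quad s\ge0.\tag{12}$$
Its dual lets the agents share their time among coalitions. When every coalition is a pair, the network is *dyadic* and the dual is the matching relaxation. In that case (12) is the program used in [1] to find stable outcomes.

### A. Coalitions of more than two agents

For (12), dominance is a purely combinatorial condition.

**Corollary V.1 (Delay-tolerant allocation programs).** *Let* (12) *be nondegenerate. The conditions of Theorem III.3 hold if and only if every block of the optimal basis has at most two nonzero entries in each row. This is always the case in a dyadic network.*

*Proof.* Consider a block of size at least two. For any choice of diagonal, $|J|$ is the adjacency matrix of a strongly connected digraph. Its spectral radius is at most one exactly when every row has a single nonzero entry. A slack column has one nonzero entry, so it never belongs to such a block. ∎

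**Example V.2 (Seven agents).** Let the agents be the points of the Fano plane, and let the coalitions be its lines, each of value $1$. The incidence matrix $B$ is invertible, since $BB^T=2I+\mathbf 1\mathbf 1^T$. It gives $\alpha_i=1/3$, and every slack has reduced cost $1/3$. The program is therefore nondegenerate, with optimal basis $B$.

Every choice of diagonal gives $\rho(|J|)=2$. Hence every regular local solver is destabilized by arbitrarily slowly varying delays. The same holds for all nearby coalition values. •

### B. Nash outcomes in dyadic networks

Stable allocations in a dyadic network are typically not unique, so Corollary V.1 does not settle the bargaining problem of [1]. We treat it directly.

An *outcome* is a matching together with a division of the value of each matched edge, with unmatched agents receiving zero. It is a *Nash outcome* if it is stable and balanced. Stable means that $\alpha\ge0$ and $\alpha_i+\alpha_j\ge w_{i,j}$ on every edge. Balanced means that matched agents gain equally over their best alternatives.

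We use the offers introduced in [14]. Let $W=\max w_{i,j}$. For each neighbor $j$, agent $i$ holds an estimate $z_{i\setminus j}\in[0,W]$ of its best alternative to $j$. Define
$$m_{k\to i}=(w_{i,k}-z_{k\setminus i})_+-\tfrac12(w_{i,k}-z_{k\setminus i}-z_{i\setminus k})_+,$$
$$F_{i\setminus j}(z)=\max_{k\in\mathcal N_i\setminus j}m_{k\to i},\qquad\alpha_i(z)=\max_{k\in\mathcal N_i}m_{k\to i},$$
where $\mathcal N_i$ is the set of neighbors of $i$ and empty maxima are zero.

The map $F$ sends the box of estimates into itself and is nonexpansive in the maximum norm. Suppose the matching relaxation has a unique optimum and it is integral. Then, at every fixed point $z$ of $F$, this matching and $\alpha(z)$ form a Nash outcome [14, Theorem 1]. The proof below is a continuous-time version of an argument in [4].

**Proposition V.3 (Nash outcomes under bounded delays).** *Suppose the matching relaxation has a unique optimum, which is integral. Let the agents run $\dot z=F(z)-z$, reading their neighbors with bounded continuous delays. Then, from every continuous initial history in the box, $\alpha(z(t))$ converges to the allocation of a Nash outcome.*

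*Proof.* Let $\bar\tau$ bound the delays. The box is invariant. For a fixed point $p$, the quantity $\max_{t-\bar\tau\le t'\le t}\|z(t')-p\|_\infty$ is nonincreasing in $t$. Its limit $r(p)$ is continuous in $p$. Choose $p$ to minimize it over the nonempty compact set of fixed points, and suppose that $r=r(p)>0$.

Along some $t_k\to\infty$, the functions $z(t_k+\cdot)$ converge locally uniformly to a limit $\bar z$. For each coordinate $a$ and each sign, $e^t(r\mp(\bar z_a(t)-p_a))$ is nonnegative and nondecreasing. Indeed, the delayed value of $F_a$ is within $r+o(1)$ of $p_a$.

Let $I$ be the set of coordinates with $\bar z_a\equiv p_a+s_ar$ for some sign $s_a$. There are then $T$ and $\epsilon\in(0,r/2)$ such that all other coordinates of $\bar z$ stay within $r-2\epsilon$ of $p$ on $[T-\bar\tau,T+1]$.

For $a\in I$, integrate the dynamics over $[t_k+T,t_k+T+1]$, apply the mean value theorem, and pass to a subsequence. This gives a point $z^a$ with $F_a(z^a)=p_a+s_ar$. Each of its coordinates is a value of the corresponding coordinate of $\bar z$ on $[T-\bar\tau,T+1]$.

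Let $\Omega$ be the set of points $p'$ in the box with $\|p'-p\|_\infty\le\epsilon$ and $p'_a=p_a+s_a\epsilon$ for $a\in I$. It is nonempty, compact and convex. Every $p'\in\Omega$ is within $\epsilon$ of $p$ and within $r-\epsilon$ of each $z^a$. Nonexpansiveness therefore gives $F(\Omega)\subseteq\Omega$.

By Brouwer's theorem, $\Omega$ contains a fixed point $p'$. Since $\bar z$ is within $r-\epsilon$ of $p'$ on $[T-\bar\tau,T]$, we get $r(p')\le r-\epsilon$, a contradiction. Thus $z(t)\to p$. ∎

## VI. Conclusions and future work

We have shown that a nondegenerate linear program has a regular local solver that is locally stable under all bounded time-varying delays exactly when its optimal basis is dominant. The condition remains necessary when the delays vary arbitrarily slowly, and it disappears when they are constant. Among nondegenerate allocation programs, it always holds for pairs and can fail for coalitions of three.

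Several questions remain. One is to bound the size of the smallest destabilizing delay in terms of its rate of variation and of $\rho(|J|)$. Others concern degenerate programs, solvers with a continuum of equilibria, and links that share a common delay. It would also be useful to have globally convergent dynamics for dominant programs that, unlike (3), need not be tuned to the optimal basis.
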